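# ONE INEQUALITY FOR ALL COUPLINGS: A SHORT PROOF OF THE FLOW-MATCHING COUPLING ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The endpoint coupling used in flow matching affects the risk of the trained generator. For scalar linear models with Gaussian endpoints, Anonymous (2026) proved that a covariance-constrained quartic transport plan is optimal among all couplings up to $O(n^{-2})$, and that smooth non-Gaussian couplings beat every jointly Gaussian one at first order. We give a short, self-contained proof of both results, with the same leading coefficients and remainder orders. The original argument expands the estimator around the population minimizer of each coupling. Ours uses a deterministic bound on the squared terminal error, obtained from a first-order Taylor expansion at one point and valid for every training sample. It needs no exceptional event, no bias or covariance expansion, and no analysis of the competitors' population minimizers. We also extend the constant-field separation to the whole range of the oracle theorem.

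## 1 INTRODUCTION

Flow matching fits a velocity field to paths between paired source and target points (Lipman et al., 2023), and the pairing can be chosen (Pooladian et al., 2023; Tong et al., 2024). Anonymous (2026), cited below as BPL, determines the best choice for two scalar protocols. Its main theorem identifies the least risk over all couplings as $S_\star/n+O(n^{-2})$, where $S_\star$ is the value of a quartic transport problem. The hard part is the lower bound, because a competitor may depend on $n$ and may accept some bias to reduce its variance. BPL handles this with a uniform fourth-order analysis of least squares. *Must we expand the risk of every competitor in order to rule it out?*

We need not. The terminal error is a function $e(z)$ of two sample means $z=(w,v)$, and for every sample

$$e(z)^2\ \ge\ \frac{w^2}{P(z)},$$

where $P$ is a fixed positive quadratic polynomial with $P(0)=1$. After replacing $1/P$ by a tangent line, it remains to average a polynomial of degree four.

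The argument has three steps. First, this inequality reduces risk minimization over a family of couplings to a condition on a linear score (Section 2). Second, convexity verifies the condition for the family of all couplings, which proves BPL's Theorems 3 and 10 (Section 3). Third, the Gaussian family satisfies the same condition, and one quartic coefficient gives the gaps in BPL's Theorems 4 and 6 (Section 4). No result of BPL is assumed.

**Relation to prior work.** BPL contains the only earlier proof we know. The protocols, the theorems, and the perturbed density of Section 4 are due to that paper; the density is of the type introduced by Sarmanov (1966). We also keep BPL's compactness argument, its integration by parts in (4), and its final completion of a square. The supporting line in Section 3 is the standard convex-analytic form of its mixing argument. Our coupling at nonzero covariance is a common-noise variant of its Gaussian smoothing.

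Averaging Taylor bounds for functions of sample means is the classical delta method for moments (Cramér, 1946; Oehlert, 1992), and David & Sukhatme (1974) justify such approximations for ratio estimators. Our upper bound is of this kind. The polar coordinates of Section 4.2 appear in Claustre et al. (2026). The contribution here is the global lower bound in Lemma 1 and its use in place of a uniform expansion.

## 2 A POINTWISE INEQUALITY CONTROLS STATISTICAL RISK

Fix $s>1$, and let $\Pi$ be the set of couplings of $X_0\sim\mathcal N(0,1)$ and $X_1\sim\mathcal N(0,s^2)$. With an independent time $t\sim\mathrm{Unif}[0,1]$, write

$$X_t=(1-t)X_0+tX_1,\qquad U=X_1-X_0,\qquad c=c(\pi)=\mathbb E_\pi X_0X_1,\qquad q(t)=(1-t)^2+s^2t^2 .$$

The model is the field $\theta b(t)x$, and the sampler multiplies its input by $R(\theta)$. For $n$ independent triples $(X_0,X_1,t)$, the estimator and its risk are

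$$\widehat\theta=\operatorname{clip}_\Theta\!\left(\frac{\sum_i b(t_i)X_{t_i}U_i}{\sum_i b(t_i)^2X_{t_i}^2}\right),\qquad \mathfrak R_n(\pi)=\mathbb E\big(R(\widehat\theta)-s\big)^2. \tag{1}$$

**Constant protocol.** Take $b=1$, $\Theta=[0,3]$, and $R(\theta)=(1+\theta/K)^K$ for $K$ Euler steps. Put

$$\theta_\star=\lambda_K(s):=K(s^{1/K}-1),\qquad G=\frac{s^2-1}{2\theta_\star},\qquad c_\star=3G-1-s^2.$$

For $K=\infty$, read $R(\theta)=e^\theta$ and $\lambda_\infty(s)=\log s$. As in BPL, assume $|c_\star|<s$. Then $3G>(1+s^2)/2$, so $0<\theta_\star<3$.

**Temporal protocol.** Take $b=q'/(2q)$ with exact integration, so that $R(\theta)=\exp(\theta\int_0^1b)=s^\theta$. Put

$$\theta_\star=1,\qquad G=\int_0^1b^2q\,\mathrm dt,\qquad c_\star=0.$$

Here $\Theta$ is any compact interval with $1$ in its interior, which includes BPL's choice.

In both protocols, $R$ is analytic, $R'>0$ on $\Theta$, and $R(\theta_\star)=s$ with $\theta_\star$ interior to $\Theta$. The denominator in (1) is almost surely positive, since $b(t)X_t$ has at most two zeros in $t$ when $X_0\ne0$. Constants below, including those in $O(\cdot)$, never depend on $\pi$ or $n$.

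### 2.1 Two sample means determine the error

Let $\sigma=R'(\theta_\star)/G$, and define

$$W=\sigma\, b(t)X_t\big(U-\theta_\star b(t)X_t\big),\qquad V=\frac{b(t)^2X_t^2}{G}-1 .$$

The same $\theta_\star$ and $G$ are used for every coupling. In terms of sample means, (1) says that $R(\widehat\theta)-s=e(\overline W,\overline V)$, where

$$e(w,v)=R\!\left(\operatorname{clip}_\Theta\Big(\theta_\star+\frac{w}{R'(\theta_\star)(1+v)}\Big)\right)-s,\qquad v>-1. \tag{2}$$

With $x_t=(1-t)x+ty$, the *score* of a coupling is

$$S(\pi)=\mathbb E_\pi W^2=\sigma^2\,\mathbb E_\pi J(X_0,X_1),\qquad J(x,y)=\int_0^1\big[b\,x_t\,(y-x-\theta_\star b\,x_t)\big]^2\mathrm dt. \tag{3}$$

The homogeneous quartic $J$ is BPL's transport cost.

We have $\mathbb E[X_t^2\mid t]=q+2ct(1-t)$ and $\mathbb E[X_tU\mid t]=q'/2+c(1-2t)$. Hence $\mathbb EW$ and $\mathbb EV$ are affine functions of $c$, and both vanish at $c_\star$. In the constant protocol this follows from $\mathbb EX_t^2=(1+s^2+c)/3$ and $\mathbb EX_tU=(s^2-1)/2$. In the temporal protocol it follows from $q'/2=bq$. Integrating the slope of $\mathbb EW$ by parts gives

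$$m:=\mathbb EW=-\gamma\,(c-c_\star),\qquad \gamma=\sigma\int_0^1t(1-t)\,(b'+2\theta_\star b^2)\,\mathrm dt>0, \tag{4}$$

since $b'+2\theta_\star b^2$ equals $2\theta_\star$ or $(1+s^2)/q$, respectively. In particular, $m$ is bounded and $\mathbb EV=O(|m|)$.

Call $\pi$ *calibrated* if $c(\pi)=c_\star$. The population objective $\mathbb E(U-\theta bX_t)^2$ depends on $\pi$ only through $c$, so all calibrated couplings share it. Its minimizer is then $\theta_\star$, because $m=0$ is the normal equation, and the population terminal error is zero.

### 2.2 The inequality and its average

**Lemma 1 (Pointwise error bounds).** *There are a linear form $\ell$ on $\mathbb R^2$ and a constant $B$ such that $P(z):=1-\ell(z)+B|z|^2\ge\frac12$ everywhere, and for all $z=(w,v)$ with $v>-1$,*

$$\frac{w^2}{P(z)}\ \le\ e(z)^2\ \le\ w^2\big(1+\ell(z)\big)+B|z|^4. \tag{5}$$

*Proof.* Near the origin the clip is inactive, so $e$ is analytic there, with $e(0,v)=0$ and $\partial_we(0,0)=1$. Thus $e=wg$ with $g$ analytic and $g(0)=1$. Let $\ell$ be the differential of $g^2$ at $0$. On some disc $|z|\le\epsilon$,

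$$g^{2}=1+\ell+O(|z|^2),\qquad g^{-2}=1-\ell+O(|z|^2).$$

This proves (5) on the disc for all large $B$.

Now let $|z|>\epsilon$. The upper bound holds for large $B$, because $e$ is bounded and $w^2(1+\ell)$ has degree at most three. Since $\theta_\star$ is interior to $\Theta$ and $\min_\Theta R'>0$, there is $\eta>0$ with

$$|e(z)|\ \ge\ \eta\min\Big\{1,\frac{|w|}{1+v}\Big\}\ \ge\ \frac{\eta\,|w|}{1+|z|}.$$

Hence $w^2\le B_0|z|^2e(z)^2$, where $B_0=(1+1/\epsilon)^2/\eta^2$. Finally, $\ell\le\frac12+\frac12\ell^2$, so $P\ge\frac12+B_0|z|^2$ everywhere once $B$ is large. □

**Proposition 2 (From score to risk).** *Let $\mathcal P\subseteq\Pi$ contain a calibrated coupling $\pi_0$, and suppose that for some $L\ge0$,*

$$S(\pi)\ \ge\ S(\pi_0)-L\,|c(\pi)-c_\star|\qquad\text{for all }\pi\in\mathcal P. \tag{6}$$

*Then $\mathfrak R_n(\pi_0)$ and $\inf_{\pi\in\mathcal P}\mathfrak R_n(\pi)$ both equal $S(\pi_0)/n+O(n^{-2})$. The constants depend only on the protocol and $L$.*

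*Proof.* For any $\pi\in\Pi$, put $Z=(\overline W,\overline V)$, $\zeta=\mathbb EZ$, and $\xi=Z-\zeta$. Since $|W|+|V|\le C(1+X_0^2+X_1^2)$, the fourth moments of $W$ and $V$ are bounded over $\Pi$. A monomial in $\xi$ of degree $k=1,2,3,4$ therefore has expectation

$$0,\qquad O(n^{-1}),\qquad O(n^{-2}),\qquad O(n^{-2}),\qquad\text{respectively}. \tag{7}$$

Indeed, it is $n^{-k}$ times a sum over $k$-tuples of sample indices. A tuple in which some index occurs exactly once contributes zero, and at most $0,n,n,3n^2$ tuples remain.

*Upper bound.* Under $\pi_0$ we have $Z=\xi$ and $\mathbb E\overline W^2=S(\pi_0)/n$. By (5) and (7), $\mathfrak R_n(\pi_0)\le S(\pi_0)/n+O(n^{-2})$.

*Lower bound.* Take any $\pi\in\mathcal P$ and let $P_0=P(\zeta)$. By Section 2.1, $|\zeta|=O(|m|)$ and $m$ is bounded. So $\frac12\le P_0\le1/\kappa$ for a constant $\kappa>0$, and $1/P_0=1+O(|m|)$. Insert the tangent bound $1/P\ge1/P_0-(P-P_0)/P_0^2$ into (5) and take expectations:

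$$\mathfrak R_n(\pi)\ \ge\ \frac{\mathbb E\overline W^2}{P_0}-\frac1{P_0^2}\,\mathbb E\Big[(m+\xi_1)^2\big(\nabla P(\zeta)\cdot\xi+B|\xi|^2\big)\Big].$$

The bracket is a polynomial in $\xi$ with bounded coefficients and no constant term. Each of its terms either carries a factor $m$ or has degree three or four. By (7), its expectation is $O(|m|/n+n^{-2})$. Since $\mathbb E\overline W^2=m^2+(S(\pi)-m^2)/n$ and $S$ is bounded,

$$\mathfrak R_n(\pi)\ \ge\ \frac{S(\pi)}n+\kappa m^2-\frac{C|m|}{n}-\frac C{n^2}.$$

By (4) and (6), we may replace $S(\pi)$ by $S(\pi_0)$ after enlarging $C$. The inequality $\kappa m^2-C|m|/n\ge-C^2/(4\kappa n^2)$ finishes the proof. □

## 3 THE COUPLING ORACLE FOLLOWS FROM A SUPPORTING LINE

We apply Proposition 2 to the family of all couplings.

**Theorem 3 (Coupling oracle; BPL, Theorems 3 and 10).** *In either protocol, the minimum*

$$S_\star=\frac{R'(\theta_\star)^2}{G^2}\min_{\pi\in\Pi,\ c(\pi)=c_\star}\mathbb E_\pi J(X_0,X_1)$$

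*is attained and is positive. For every minimizer $\pi_\star$,*

$$\inf_{\pi\in\Pi}\mathfrak R_n(\pi)=\frac{S_\star}{n}+O(n^{-2}),\qquad 0\le\mathfrak R_n(\pi_\star)-\inf_{\pi\in\Pi}\mathfrak R_n(\pi)=O(n^{-2}).$$

*The infimum is taken separately for each $n$. In particular, $n\inf_\Pi\mathfrak R_n\to S_\star$.*

*Proof.* The set $\Pi$ is tight and weakly closed, hence weakly compact. Every polynomial in $(X_0,X_1)$ has bounded second moment over $\Pi$, so $c$ and $S$ are weakly continuous by uniform integrability. Gaussian couplings realize every covariance in $[-s,s]$. Therefore

$$\psi(u)=\min\{S(\pi):\pi\in\Pi,\ c(\pi)=u\}$$

is finite and attained for each $u\in[-s,s]$.

The function $\psi$ is convex, because $S$ and $c$ are linear under mixtures. It has a supporting line at the interior point $c_\star$, so for some $\lambda\in\mathbb R$,

$$S(\pi)\ \ge\ \psi(c(\pi))\ \ge\ S_\star+\lambda\,(c(\pi)-c_\star).$$

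This gives (6) with $\mathcal P=\Pi$ and $\pi_0=\pi_\star$, and Proposition 2 yields both estimates.

For positivity, suppose $J(x,y)=0$ with $xy\ne0$. The continuous integrand in (3) then vanishes at $t=0$ and $t=1$. In the constant protocol this forces $y-x=\theta_\star x=\theta_\star y$, which is impossible. In the temporal protocol $b(0)=-1$, and it forces $y=0$. Since $X_0X_1\ne0$ almost surely, $S(\pi_\star)>0$. □

## 4 ONE COEFFICIENT GIVES THE GAUSSIAN GAP

Write $\pi^G_\rho$ for the Gaussian coupling of correlation $\rho$. Let $N$ be standard normal, with density $\varphi$. Following BPL, set

$$h(x)=2e^{-3x^2/2}-1,\qquad p(x,y)=\varphi(x)\varphi(y)\big[1-\tfrac34h(x)h(y)\big].$$

The function $h$ is even and $|h|\le1$. From $\mathbb Ee^{-3N^2/2}=\frac12$ and $\mathbb EN^2e^{-3N^2/2}=\frac18$ we get

$$\mathbb Eh(N)=\mathbb ENh(N)=0,\qquad \mathbb EN^2h(N)=-\tfrac34 .$$

Thus $p$ is a positive density with standard normal marginals. Its moments of total degree at most four agree with those of $\varphi\otimes\varphi$, except that the $x^2y^2$ moment is smaller by $(3/4)^3=27/64$.

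Put $r=|c_\star|/s<1$. Draw $(X,Y)\sim p$ independently of $N$, and let $\pi^\sharp$ be the law of

$$X_0=\sqrt{1-r}\,X+\sqrt r\,N,\qquad X_1=s\big(\sqrt{1-r}\,Y+\operatorname{sign}(c_\star)\sqrt r\,N\big). \tag{8}$$

This is a calibrated coupling. Its density is smooth and positive, being an average of translates of a positive function with bounded derivatives of every order. When $c_\star=0$, it is exactly BPL's coupling $p^{(s)}_{3/4}$.

**Theorem 4 (Gap to the Gaussian family).** *In either protocol, let $j$ be the coefficient of $x^2y^2$ in $J$. Then*

$$\inf_{\rho\in[-1,1]}\mathfrak R_n(\pi_\rho^G)=\frac{S^G}n+O(n^{-2}),\qquad \mathfrak R_n(\pi^\sharp)=\frac{S^G-D}{n}+O(n^{-2}),$$

*where $S^G=S(\pi^G_{c_\star/s})$ and $D=\frac{27}{64}(1-r)^2s^2\sigma^2j$.*

*Proof.* Gaussian moments are polynomials in the covariance, so $S(\pi_\rho^G)$ is Lipschitz on $[-1,1]$. Hence (6) holds for the Gaussian family with $\pi_0=\pi^G_{c_\star/s}$. It holds trivially for the family $\{\pi^\sharp\}$. By Proposition 2, it remains to compare the two scores.

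Replacing $p$ by $\varphi\otimes\varphi$ in (8) produces $\pi^G_{c_\star/s}$. For fixed $N$, the cost $J(X_0,X_1)$ is a polynomial of degree four in $(X,Y)$, with $X^2Y^2$ coefficient $(1-r)^2s^2j$. The moment comparison above gives $S^G-S(\pi^\sharp)=D$. □

We now compute $j$, which is positive in both protocols.

### 4.1 Constant fields at every admissible scale

**Corollary 5 (Separation for each sampler budget; includes BPL, Theorem 4).** *In the constant protocol, for every $K\in\mathbb N\cup\{\infty\}$ and every $s>1$ with $|c_\star|<s$,*

$$D=\frac{27}{320}\,(1-r)^2\left(\frac{s\,\theta_\star R'(\theta_\star)}{G}\right)^2>0.$$

*For each $K$, exactly one $s_K>1$ solves $\frac32\tanh(\log s)=\lambda_K(s)$, and $c_\star=r=0$ at that scale. For $K=1$, the scale is $s_1=(3+\sqrt{17})/4$ and the gap there is $D=27/320$.*

*Proof.* Expand the square in (3) and use $\mathrm dx_t=(y-x)\,\mathrm dt$:

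$$J=\frac{(y-x)(y^3-x^3)}3-\frac{\theta_\star(y^4-x^4)}2+\frac{\theta_\star^2}5\sum_{k=0}^4x^ky^{4-k}.$$

So $j=\theta_\star^2/5$, which gives $D$.

The function $u\mapsto\frac32\tanh u-\lambda_K(e^u)$ is strictly concave on $[0,\infty)$, starts at zero with slope $\frac12$, and tends to $-\infty$. It therefore has exactly one positive zero. Since $\tanh(\log s)=(s^2-1)/(s^2+1)$, the equation for $s_K$ says $3G=1+s^2$, that is, $c_\star=0$.

For $K=1$ the equation reduces to $2s(s-1)=s+1$, whose positive root is $s_1$. There $R'=1$ and $s\theta_\star/G=2s(s-1)/(s+1)=1$. □

BPL's Corollary 5 obtains a separation for $r<1/4$ from a mixture. The coupling (8) covers all $r<1$. Its factor $\frac{27}{64}(1-r)^2$ is also at least the mixture's factor $(1-2r)(\frac{27}{64}-r)$ on their common range.

### 4.2 The time-dependent field in polar coordinates

**Corollary 6 (Separation under exact integration; BPL, Theorem 6).** *In the temporal protocol, for every $s>1$, the independent coupling satisfies $\mathbb E[U\mid X_t,t]=b(t)X_t$. With $I_s=\pi(1+s^2)/(4s)-1>0$,*

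$$G=1+s^2-\frac{\pi s}2,\qquad S^G=\frac{s^4(\log s)^2}{G^2}I_s,\qquad \frac D{S^G}=\frac{27}{256}\Big(1+\frac1{I_s}\Big)>\frac{27}{256}.$$

*Proof.* Write $(1-t,st)=\sqrt q\,(\cos\alpha,\sin\alpha)$. Then $\alpha$ runs from $0$ to $\pi/2$, with $\alpha'=s/q$ and $\sqrt q\,b=s\sin\alpha-\cos\alpha$. Rotate the standardized endpoints $(X,Y)=(X_0,X_1/s)$:

$$A=X\cos\alpha+Y\sin\alpha,\qquad A^\perp=-X\sin\alpha+Y\cos\alpha .$$

Differentiating $X_t=\sqrt q\,A$ gives $U-bX_t=sA^\perp/\sqrt q$, so

$$J(X_0,X_1)=s^2\int_0^1b^2(AA^\perp)^2\,\mathrm dt .$$

Under the independent coupling, $A$ and $A^\perp$ are independent standard normals given $t$. This proves the conditional mean formula and gives $S^G=\sigma^2s^2\int_0^1b^2\mathrm dt$. It also gives $1+s^2=\mathbb EU^2=b^2q+s\alpha'$, which integrates to the stated $G$.

Since $AA^\perp=XY\cos2\alpha+\frac12(Y^2-X^2)\sin2\alpha$, we read off

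$$j=\int_0^1b^2\big(1-\tfrac32\sin^22\alpha\big)\,\mathrm dt .$$

Now $b^2\mathrm dt=s^{-1}(s\sin\alpha-\cos\alpha)^2\mathrm d\alpha$. Against a function of $\sin2\alpha$, the symmetry $\alpha\mapsto\pi/2-\alpha$ lets us replace this weight by $\big(\frac{1+s^2}{2s}-\sin2\alpha\big)\mathrm d\alpha$. The integrals of $\sin^k2\alpha$ over $[0,\pi/2]$ are $\frac\pi2,1,\frac\pi4,\frac23$ for $k=0,1,2,3$. Hence $\int_0^1b^2\mathrm dt=I_s$ and $j=(I_s+1)/4$. Substitute these values, $r=0$, and $\sigma=s\log s/G$ into Theorem 4. □

## 5 LIMITATIONS AND CONCLUSION

For a coupling that is not calibrated, the argument bounds the risk only from below. It therefore does not recover BPL's two-sided expansion for general feature models (its Proposition 2), which the oracle and separation theorems turn out not to need. We have not revisited BPL's cell discretization or its matrix results. As in BPL, the constants depend on the fixed protocol, and the coupling is chosen before the training data are drawn.

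Both the oracle and the separations follow from inequality (5). It disposes of nearby and distant competitors together, and what remains is a supporting line and one coefficient of a quartic.

## REPRODUCIBILITY STATEMENT

Sections 2–4 contain the complete proofs. No step depends on numerical or symbolic software.

## AI USE STATEMENT

An AI assistant developed and wrote this note. The proofs have not been machine-verified or refereed.

## REFERENCES

Anonymous. Beyond population loss: Statistical coupling design for flow matching. Submission to ICLR 2027, 2026.

Arsène Claustre, Hugo Negrel, Claire Boyer, Kimia Nadjahi, and Eric Vanden-Eijnden. Gaussian flow-matching schedules: Implications for sampling and training. *arXiv:2609.25839*, 2026.

Harald Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

Isidoro P. David and B. V. Sukhatme. On the bias and mean square error of the ratio estimator. *Journal of the American Statistical Association*, 69:464–466, 1974.

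Yaron Lipman, Ricky T. Q. Chen, Heli Ben-Hamu, Maximilian Nickel, and Matt Le. Flow matching for generative modeling. In *International Conference on Learning Representations*, 2023.

Gary W. Oehlert. A note on the delta method. *The American Statistician*, 46(1):27–29, 1992.

Aram-Alexandre Pooladian, Heli Ben-Hamu, Carles Domingo-Enrich, Brandon Amos, Yaron Lipman, and Ricky T. Q. Chen. Multisample flow matching: Straightening flows with minibatch couplings. In *International Conference on Machine Learning*, 2023.

O. V. Sarmanov. Generalized normal correlation and two-dimensional Fréchet classes. *Doklady Akademii Nauk SSSR*, 168(1):32–35, 1966.

Alexander Tong, Kilian Fatras, Nikolay Malkin, Guillaume Huguet, Yanlei Zhang, Jarrid Rector-Brooks, Guy Wolf, and Yoshua Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. *Transactions on Machine Learning Research*, 2024.

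## A PROOF DEPENDENCIES AND COMPARISON

Lemma 1 and identity (4) give Proposition 2, from which Theorems 3 and 4 follow independently. The outside facts used are Taylor's theorem, Prokhorov's theorem, convergence of expectations under uniform integrability, and the existence of a supporting line to a finite convex function at an interior point of an interval.

The table records what becomes of each step of the earlier proof.

| Step in BPL | Location in BPL | Treatment here |
|---|---|---|
| Good event and eighth-moment bounds on sample means | B.1–B.2 | Not needed: (5) holds for every sample, and fourth moments suffice |
| Resolvent expansions and the first four moments of the estimator | B.2–B.3 | Replaced by Lemma 1 and the count (7) |
| Uniform Gram lower bound and interiority of all population minimizers | B.4, J.1 | Not needed: only $G$ and $\theta_\star$ enter |
| Risk coefficient $T(\pi)$, its bias term, and its comparison with the score | C, D.4, J.3 | Not needed: the score $S$ appears directly |
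| Quadratic growth of the population error | D.2, J.1 | Supplied by the term $m^2$ in $\mathbb E\overline W^2$ |
| Covariance repair with explicit mixture weights | D.3, J.3 | A supporting line |
| Attainment by compactness, and completing the square | D.1, D.4 | Kept |
| Separate optimization over Gaussian correlations | E.3, J.2 | A case of Proposition 2 |
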